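# A short proof of the primal-dual stability theorems in infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna, López, Ridolfi and Vera de Serio studied when a linear program on an infinite dimensional Banach space and its Haar dual both remain consistent, or both remain inconsistent, under uniformly small perturbations of the data. We give a short, self-contained proof of their two main theorems. The principal simplification is that, if the objective is nonzero, an arbitrarily small perturbation moves all the constraint functionals into a hyperplane that misses the objective, and so makes the dual inconsistent. This disposes of three of the five parts of their consistency theorem and strengthens it to a characterization in all seven of their perturbation scenarios. Their inconsistency theorem is proved under its original hypotheses. The only tools are a Hamel basis and one application of the separation theorem.

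**Keywords** Infinite linear programming · Haar dual · Primal-dual stability · Strong Slater condition · Dense hyperplane

## 1 Introduction

Let $X$ be an infinite dimensional real Banach space and let $T$ be a nonempty index set. The data $a=(a_t)_{t\in T}\in (X^*)^T$, $b=(b_t)_{t\in T}\in\mathbb R^T$ and $c\in X^*$ define the *primal problem*

$$P:\quad \operatorname*{Inf}_{x\in X}\ \{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t,\ \forall t\in T\}$$

and its *Haar dual*

$$D:\quad \operatorname*{Sup}_{\lambda}\ \Big\{\sum_{t\in T}\lambda_tb_t:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$

where $\lambda$ ranges over the nonnegative, finitely supported functions on $T$. A problem is *consistent* if it has a feasible point. We ask when the consistency of both problems, or the inconsistency of both, survives all small changes in a prescribed part of the data.

For finitely many variables, questions of this kind are treated in [5–7]. The infinite dimensional case was taken up by Goberna, López, Ridolfi and Vera de Serio [4], whose main results are Theorem 12, on consistency, and Theorem 13, on inconsistency. Theirs is the only earlier proof that we know. It uses a dual description of the strong Slater condition [1, Lemma 2.3] and an argument with the algebraic core of a cone. It also uses infinite dimensional adaptations of [3, Theorem 4.2] and [5, Lemmas 2, 4 and 7], which are indicated there but not written out.

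The proof below quotes none of these results. It is simpler in three places.

- Parts (i)–(iii) of [4, Theorem 12] give necessary conditions for stability in six cases. Lemma 1 shows by one formula that no parameter is stable in any of them. The core argument and the separate treatment of these cases disappear.
- When $b$ is fixed and some $b_s$ is positive, the single perturbation $a_t\mapsto a_t-\varepsilon a_s$ turns stable primal consistency into a strong Slater point. This replaces the adaptation of [3, Theorem 4.2] and [5, Lemma 2].
- Dual inconsistency is handled by a direct limit argument, in place of the separation arguments that [4] takes from [5, Lemma 7].

Several ingredients are not ours. That a discontinuous linear functional has a dense kernel is a textbook fact. Hamel bases are used in [4, Lemma 1, Examples 8 and 9] to destabilize specially constructed data, which is the closest precedent for Lemma 1; our observation is that arbitrary data can be destabilized. The statements of Propositions 2 and 3 are contained in [4, Propositions 4 and 10]. The separation step in Proposition 2 is the standard argument for the equivalence in [1, Lemma 2.3]. The persistence of strong Slater points, the perturbation $b_t+\varepsilon$, and the treatment of unbounded $b$ are as in [4]. Translating all coefficients by one vector is a familiar device in work on the distance to ill-posedness, such as [2]. We claim no priority for the other elementary steps in Sects. 4–6.

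Section 2 fixes the notation and Sect. 3 contains the hyperplane lemma. Sections 4 and 5 treat $P$ and $D$ separately, and Sect. 6 proves the two theorems.

## 2 Preliminaries

We keep the notation of [4]. The convex hulls of $\{a_t:t\in T\}\subset X^*$ and $\{(a_t,b_t):t\in T\}\subset X^*\times\mathbb R$ are $\operatorname{conv}(a)$ and $\operatorname{conv}(a,b)$, and $\operatorname{cone}(a):=\mathbb R_+\operatorname{conv}(a)$. In these spaces $\operatorname{int}$ and $\operatorname{cl}$ refer to the norm topology, and $\operatorname{cl}^*$ to the weak\* topology.

A *scenario* specifies which components of $\theta=(a,b,c)$ may vary.

**Table 1** The seven scenarios

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Data that vary | $a,b,c$ | $a,b$ | $a,c$ | $b,c$ | $a$ | $b$ | $c$ |

The parameter space $\Theta$ consists of all triples whose other components keep their given values. Its topology comes from the extended distance

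$$\|\theta'-\theta\|_\infty=\max\Big\{\sup_{t\in T}\|a'_t-a_t\|,\ \sup_{t\in T}|b'_t-b_t|,\ \|c'-c\|\Big\}.$$

Let $\Pi_c$ and $\Delta_c$ be the subsets of $\Theta$ where $P$ and $D$, respectively, are consistent, and let $\Pi_i$ and $\Delta_i$ be their complements. For $\Theta_{cc}:=\Pi_c\cap\Delta_c$ and $\Theta_{ii}:=\Pi_i\cap\Delta_i$ we have

$$\operatorname{int}\Theta_{cc}=\operatorname{int}\Pi_c\cap\operatorname{int}\Delta_c,\qquad \operatorname{int}\Theta_{ii}=\operatorname{int}\Pi_i\cap\operatorname{int}\Delta_i. \tag{1}$$

The constraints of $P$ do not change in Scenario 7, and those of $D$ do not change in Scenario 6. By definition, $\theta\in\Delta_c$ if and only if $c\in\operatorname{cone}(a)$. In Scenarios 4 and 7 this cone is fixed while $c$ varies, so there

$$\theta\in\operatorname{int}\Delta_c\Leftrightarrow c\in\operatorname{int}\operatorname{cone}(a),\qquad \theta\in\operatorname{int}\Delta_i\Leftrightarrow c\notin\operatorname{cl}\operatorname{cone}(a). \tag{2}$$

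We use the separation theorem in the following form [8, Theorems 3.4(b) and 3.10]. If $C\subset X^*\times\mathbb R$ is nonempty and convex and $(\mathbf 0,0)\notin\operatorname{cl}^*C$, then some $(y,r)\in X\times\mathbb R$ satisfies $\langle u,y\rangle-r\beta\ge1$ for all $(u,\beta)\in C$.

## 3 The role of the dimension

**Lemma 1** (Perturbation into a hyperplane) *Let $a\in(X^*)^T$, $c\in X^*\setminus\{\mathbf 0\}$ and $\varepsilon>0$. Then there is $a'\in(X^*)^T$ with $\sup_t\|a'_t-a_t\|\le\varepsilon$ and $c\notin\operatorname{cone}(a')$. Consequently, $\operatorname{int}\Delta_c=\emptyset$ in Scenarios 1 and 3, and also in Scenarios 2 and 5 when the fixed objective is nonzero.*

**Proof** Complete $\{c\}$ to a Hamel basis of $X^*$ by adding unit vectors. Since $X^*$ is infinite dimensional, these include distinct vectors $e_1,e_2,\dots$. Let $f$ be a linear functional on $X^*$ with $f(c)=1$ and $f(e_n)=n$ for all $n$. For each $t\in T$, choose a positive integer $n=n(t)\ge|f(a_t)|/\varepsilon$ and put

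$$a'_t:=a_t-\frac{f(a_t)}{n}\,e_n .$$

Then $\|a'_t-a_t\|\le\varepsilon$ and $f(a'_t)=0$. Thus $f$ vanishes on $\operatorname{cone}(a')$, which therefore misses $c$. The last assertion follows, because in Scenarios 1 and 3 an arbitrarily small change makes the objective nonzero. □

## 4 Primal stability

**Proposition 2** (Stable primal consistency) *Let $\theta\in\Pi_c$. Suppose either that $b$ varies, or that $a$ varies and $\sup_t b_t>0$. Then*

$$\theta\in\operatorname{int}\Pi_c\ \Leftrightarrow\ (\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b).$$

**Proof** We show that each side is equivalent to the *strong Slater condition*: there are $x\in X$ and $\rho>0$ with

$$\langle a_t,x\rangle-b_t\ge\rho,\quad\forall t\in T. \tag{3}$$

If (3) holds, then $x$ remains feasible under perturbations of size at most $\rho/(1+\|x\|)$. Moreover, the weak\* closed half-space $\{(u,\beta):\langle u,x\rangle-\beta\ge\rho\}$ contains $\operatorname{conv}(a,b)$ and misses the origin. So (3) implies both sides.

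Let $\theta\in\operatorname{int}\Pi_c$. If $b$ varies, the system with right-hand sides $b_t+\varepsilon$ is consistent for small $\varepsilon>0$, which is (3). Otherwise, fix $s\in T$ with $b_s>0$. For small $\varepsilon\in(0,1)$, the system with functionals $a_t-\varepsilon a_s$ has a solution $x$, that is,

$$\langle a_t,x\rangle-b_t\ge\varepsilon\langle a_s,x\rangle,\quad\forall t\in T.$$

Taking $t=s$ gives $(1-\varepsilon)\langle a_s,x\rangle\ge b_s>0$. Hence (3) holds with $\rho=\varepsilon\langle a_s,x\rangle$.

Finally, let $(\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b)$. Separation gives $(y,r)$ with $\langle a_t,y\rangle-rb_t\ge1$ for all $t$. Take a feasible point $x_0$ of $P$ and a number $m>|r|$. Then

$$\langle a_t,y+mx_0\rangle-(r+m)b_t\ge1,\quad\forall t\in T,$$

and division by $r+m>0$ gives (3). □

## 5 Dual stability

**Proposition 3** (Stable dual inconsistency) *Let $\theta\in\Delta_i$. Suppose that $a$ varies and that $\{a_t\}_{t\in T}$ is bounded. Then*

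$$\theta\in\operatorname{int}\Delta_i\ \Leftrightarrow\ \mathbf 0\notin\operatorname{cl}\operatorname{conv}(a)\ \text{ and }\ c\notin\operatorname{cl}\operatorname{cone}(a).$$

**Proof** Suppose that the right-hand side fails. We find $s_n>0$ and $u_n\in\operatorname{conv}(a)$ with $p_n:=s_nc-u_n\to\mathbf 0$.

- If $\mathbf 0\in\operatorname{cl}\operatorname{conv}(a)$, take $u_n\to\mathbf 0$ and $s_n=1/n$.
- If $c\in\operatorname{cl}\operatorname{cone}(a)$, take $\mu_nu_n\to c$ with $\mu_n\ge0$. The sequence $(u_n)$ is bounded, and $c\ne\mathbf 0$ because $\theta\in\Delta_i$. Hence $\liminf\mu_n>0$, and $s_n=1/\mu_n$ works for large $n$.

Adding $p_n$ to every $a_t$ puts $s_nc=u_n+p_n$ in the new convex hull, and so puts $c$ in the new cone. Thus $\theta\notin\operatorname{int}\Delta_i$.

Conversely, suppose that $\theta$ is a limit of parameters $(a^n,b^n,c^n)\in\Delta_c$ and that $\mathbf 0\notin\operatorname{cl}\operatorname{conv}(a)$. Each point of $\operatorname{conv}(a^n)$ lies within $\sup_t\|a^n_t-a_t\|$ of a point of $\operatorname{conv}(a)$. We can therefore write

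$$c^n=\mu_n(u_n+q_n),\qquad \mu_n\ge0,\quad u_n\in\operatorname{conv}(a),\quad q_n\to\mathbf 0 .$$

Since $c^n\to c$ and $\liminf\|u_n+q_n\|>0$, the sequence $(\mu_n)$ is bounded. Hence $\mu_nu_n=c^n-\mu_nq_n\to c$, and $c\in\operatorname{cl}\operatorname{cone}(a)$. □

## 6 Primal-dual stability

**Theorem 4** (Stable consistency of both problems) *Let $X$ be infinite dimensional and $\theta=(a,b,c)\in\Theta_{cc}$. Then membership of $\theta$ in $\operatorname{int}\Theta_{cc}$ is characterized by Table 2.*

**Table 2** The interior of $\Theta_{cc}$ in every scenario

| Row | Scenario | $\theta\in\operatorname{int}\Theta_{cc}$ holds |
|---|---|---|
| A | 1 or 3; 2 or 5 with $c\ne\mathbf 0$ | never |
| B | 2 with $c=\mathbf 0$; 5 with $c=\mathbf 0$ and $\sup_tb_t>0$ | iff $(\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b)$ |
| C | 5 with $c=\mathbf 0$ and $\sup_tb_t\le0$ | always |
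| D | 4 | iff $(\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b)$ and $c\in\operatorname{int}\operatorname{cone}(a)$ |
| E | 6 | iff $(\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b)$ |
| F | 7 | iff $c\in\operatorname{int}\operatorname{cone}(a)$ |

**Proof** Row A follows from Lemma 1. For the other rows we apply (1).

In rows B, D and E, Proposition 2 describes $\operatorname{int}\Pi_c$. In rows C and F we have $\Pi_c=\Theta$, because $x=\mathbf 0$ is always feasible in row C and the primal constraints are fixed in row F.

In rows D and F, (2) describes $\operatorname{int}\Delta_c$. In rows B, C and E we have $\Delta_c=\Theta$, because $\lambda=0$ is always feasible in rows B and C and the dual constraints are fixed in row E. □

Theorem 4 contains all of [4, Theorem 12]. Part (iv) of that theorem is rows B and C, and part (v) is rows D–F. Parts (i)–(iii) assert that $\theta\in\operatorname{int}\Theta_{cc}$ implies $c\in\operatorname{int}\operatorname{cone}(a)$ in the following situations:

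- Scenarios 1 and 3;
- Scenario 2 with $c\ne\mathbf 0$ and $\operatorname{int}\operatorname{cone}(a)\ne\emptyset$;
- Scenario 5 with $c\neq\mathbf 0$.

In the same situations they assert that it implies $(\mathbf 0,0)\notin\operatorname{cl}^*\operatorname{conv}(a,b)$, provided that $\sup_tb_t>0$ in Scenarios 3 and 5. All these situations belong to row A, which gives the stronger conclusion that no such $\theta$ exists. In particular, Scenario 5 needs no assumption that $\operatorname{int}\operatorname{cone}(a)\ne\emptyset$. That assumption is absent from the Scenario 5 statements of [4, Theorem 12], although the supporting result [4, Proposition 7(iii)] uses it.

The next result is [4, Theorem 13].

**Theorem 5** (Stable inconsistency of both problems) *Let $\theta=(a,b,c)\in\Theta_{ii}$. Then $\theta\in\operatorname{int}\Theta_{ii}$ is equivalent to:*

(i) *$\mathbf 0\notin\operatorname{cl}\operatorname{conv}(a)$ and $c\notin\operatorname{cl}\operatorname{cone}(a)$, in Scenarios 1, 2, 3 and 5, provided that $\sup_tb_t=+\infty$ and $\{a_t\}_{t\in T}$ is bounded;*

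(ii) *$c\notin\operatorname{cl}\operatorname{cone}(a)$, in Scenario 4, provided that $\inf_tb_t>0$;*

(iii) *$c\notin\operatorname{cone}(a)$, in Scenario 6, provided that $\inf_tb_t>0$;*

(iv) *$c\notin\operatorname{cl}\operatorname{cone}(a)$, in Scenario 7.*

**Proof** We first check that $\theta\in\operatorname{int}\Pi_i$ in every case. In (i), let $\theta'$ be at finite distance from $\theta$. For each $x$ the function $t\mapsto\langle a'_t,x\rangle$ is bounded, while $\sup_tb'_t=+\infty$, so $x$ is infeasible. In (ii) and (iii), let $\sup_t|b'_t-b_t|\le\frac12\inf_tb_t$. Then $2b'_t\ge b_t$ for all $t$, so a feasible point $x$ for $(a,b')$ would give the feasible point $2x$ for $(a,b)$. In (iv) the primal constraints are fixed.

By (1), it remains to decide when $\theta\in\operatorname{int}\Delta_i$. Proposition 3 gives (i), and (2) gives (ii) and (iv). In (iii) the dual constraints are fixed and inconsistent, so both $\theta\in\operatorname{int}\Delta_i$ and $c\notin\operatorname{cone}(a)$ hold. □

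**Remark** Infinite dimension, a standing assumption in [4], is used only through Lemma 1. The perturbation in that lemma is chosen separately for each $t$, as the parameter spaces of [4] allow. Row A therefore makes no claim about finite dimensional problems, or about models in which the perturbed map $t\mapsto a'_t$ must be continuous.
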